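# TRANSITION-TIME DESCENT WITHOUT MODE INSERTION: GLOBAL ERROR BOUNDS FOR SWITCHED SYSTEMS WITH CONVEX RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient descent on switching times can stall at poor local minima, and the usual remedy is to insert new modes. This paper shows that a suitable starting point can replace the insertions. Fix a sequence with $N$ switches that cycles through the modes, start with cycles of equal length, and run gradient projection with Armijo steps of order $1/N$. For smooth systems of linear growth, an ordinary stopping test then makes the mode-insertion optimality function $O(N^{-1/5})$. If the relaxed cost is convex, the $k$th iterate is within $O(1/k+N^{-4/3})$ of the infimum over all schedules. The bound improves to $O(1/k+N^{-2})$ if, in addition, there are two modes or an optimal relaxed control has finitely many transversal switches. An example shows that no schedule with $N$ switches can beat the order $N^{-2}$ in general.

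**Keywords:** Switched systems, mode scheduling, switching-time optimization, gradient projection, global optimization, overparameterization.

## 1. INTRODUCTION

A switched system with modal functions $f_1,\dots,f_m:R^n\to R^n$, $m\ge2$, evolves according to

$$\dot x=f_{\sigma(j)}(x),\qquad t\in[\tau_{j-1},\tau_j),\quad j=1,\dots,N+1, \tag{1}$$

where $x(0)=x_0$ is given, $\sigma$ is the modal sequence, and $0=\tau_0\le\tau_1\le\dots\le\tau_{N+1}=T$. The scheduling problem is to choose $N$, $\sigma$ and the switching times $\tau=(\tau_1,\dots,\tau_N)$ so as to minimize

$$J=\int_0^T L(x(t))\,dt+\Psi(x(T)). \tag{2}$$

For a given $\sigma$, one costate integration yields the gradient of $J$ in $\tau$ (Egerstedt *et al.*, 2006). The hard part is the choice of $\sigma$.

Ref. (Axelsson *et al.*, 2005), the starting point of this paper, alternates descent in $\tau$ with the insertion of new modes. It measures optimality by a number $\Theta\le0$, the most negative derivative of $J$ with respect to the duration of an inserted mode, and shows that $\Theta\to0$ as the dimension grows; see also (Axelsson *et al.*, 2008). It expressly leaves global minimization aside. Later algorithms alter the sequence in many places at once (Wardi *et al.*, 2015; Caldwell and Murphey, 2016). Their guarantees also concern stationarity in the limit, with no budget on the number of switches.

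A second approach solves a relaxed problem, in which modes may be mixed, and rounds the solution (Bengea and DeCarlo, 2005; Vasudevan *et al.*, 2013). Sum-up rounding loses $O(1/N)$ (Sager *et al.*, 2012), and second-order approximations of a given control are known in several settings (Veliov, 1997; Krastanov and Veliov, 2010). A third approach, the closest to the present one, takes a long, redundant sequence and lets unneeded modes shrink to zero duration (Lee *et al.*, 1999; Gerdts, 2006; Abbasi-Esfeden *et al.*, 2025). The resulting program is nonconvex. We know of no earlier bound on the global error of the solution that descent finds when all the switching times are free.

This paper proves such bounds for gradient projection with steps of order $1/N$, started from cycles of equal length. Without convexity, descent alone achieves $\Theta=O(N^{-1/5})$. With a convex relaxed cost, it solves the scheduling problem globally up to $O(N^{-4/3})$. If there are also only two modes, or only finitely many transversal switches at the optimum, the error is $O(N^{-2})$, which is the best possible order. Singular arcs are allowed, and no strict convexity is assumed. The results depend on the starting point, since the same program can have local minima whose error does not decrease with $N$.

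The idea that many redundant parameters, suitably initialized, can make descent globally convergent comes from learning theory (Chizat and Bach, 2018; Chizat *et al.*, 2019). The proof also uses the telescoping-distance argument of convex optimization (Beck and Teboulle, 2009), the transformation of (Goh, 1966), and the inequality of (Glaeser, 1963). The new ingredients are a cancellation among the velocities of neighboring switching times and an approximate convexity inequality that follows from it.

Section 2 states the algorithm and the results, and Section 3 proves them. Section 4 establishes sharpness on the system used as an example in (Axelsson *et al.*, 2005). Section 5 concludes.

## 2. PROBLEM FORMULATION AND A FIXED-SEQUENCE ALGORITHM

**Assumption 2.1.** The functions $f_i$, $L$ and $\Psi$ are twice continuously differentiable, and each $|f_i(x)|/(1+|x|)$ is bounded.

Let $U$ be the set of *relaxed controls*, namely the measurable functions $u:[0,T]\to R^m$ with $u_i\ge0$ and $\sum_iu_i=1$. Define $J(u)$ by (2), with $\dot x=\sum_iu_if_i(x)$. It is standard that $J$ attains its minimum $J_*$ on $U$, and that $J_*$ is the infimum of (2) over all schedules of all lengths. The costate and the *switching functions* of $u$ are given by

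$$\dot p=-\sum_iu_iDf_i(x)^Tp-\nabla L(x),\qquad p(T)=\nabla\Psi(x(T)), \tag{3}$$

$$\varphi^u_i(t)=p(t)^T\big(f_i(x(t))-f_1(x(t))\big). \tag{4}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_s$ for the norm of $L^s(0,T)$, and $\langle\varphi,u\rangle=\int_0^T\varphi\cdot u\,dt$. By Gronwall's inequality, $x$, $p$ and $\varphi^u$ are bounded and Lipschitz in $t$, uniformly over $U$. Moreover,

$$\|\varphi^u-\varphi^{u'}\|_\infty\le C\|u-u'\|_1,\qquad |J(u')-J(u)-\langle\varphi^u,u'-u\rangle|\le C\|u'-u\|_1^2. \tag{5}$$

Fix $\sigma$, and let $S=\{\tau\in R^N:0\le\tau_1\le\dots\le\tau_N\le T\}$. We call $[\tau_{j-1},\tau_j]$ the $j$th *arc*. Its length $d_j$ may be zero. Let $a(t)$ be the mode active at time $t$, let $u_\tau\in U$ be the corresponding control, and put $J(\tau)=J(u_\tau)$. For any continuous $\varphi$, with $g_j:=\varphi_{\sigma(j)}-\varphi_{\sigma(j+1)}$, we have

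$$\langle\varphi,u_\tau-u_{\tau'}\rangle=\sum_{j=1}^N\int_{\tau'_j}^{\tau_j}g_j\,dt,\qquad \|u_\tau-u_{\tau'}\|_1\le2\sum_{j=1}^N|\tau_j-\tau'_j|. \tag{6}$$

Taking $\varphi=\varphi^{u_\tau}$, Eqs. (5) and (6) give the known formula

$$\frac{\partial J}{\partial\tau_j}=g_j(\tau_j), \tag{7}$$

and show that $\nabla J$ is Lipschitz on $S$ with constant $CN$. With the same $\varphi$, the optimality function of (Axelsson *et al.*, 2005) is

$$\Theta(\tau)=\inf\big\{\varphi_i(t)-\varphi_{a(t)}(t):\ 1\le i\le m,\ t\in(0,T)\setminus\{\tau_1,\dots,\tau_N\}\big\}. \tag{8}$$

**Assumption 2.2.** $N+1=qK$ for a fixed integer $q\ge m$. The sequence $\sigma$ consists of $K$ consecutive *cycles* of $q$ entries, each containing every mode at least once.

The simplest choice repeats $1,\dots,m$, but the cycles may differ from one another. If the permitted transitions form a strongly connected graph, one can repeat a closed walk through all the modes. Put $h=T/K$, so that $T\le Nh\le qT$. Call $\tau\in S$ *aligned* if $\tau_{q\kappa}=\kappa h$ for $\kappa=0,\dots,K$. Let $\Pi$ denote the Euclidean projection onto $S$.

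The following is the gradient projection method with the Armijo rule of (Bertsekas, 1976).

**Algorithm 2.1.**

*Given:* $\alpha,\beta\in(0,1)$, $\gamma>0$, and an aligned point $\tau^0$, for instance equally spaced switching times. Set $k=0$.

*Step 1.* Let $\lambda_k$ be the largest $\lambda\in\{\gamma\beta^s/N:s=0,1,\dots\}$ for which $\tau'=\Pi(\tau^k-\lambda\nabla J(\tau^k))$ satisfies

$$J(\tau')-J(\tau^k)\le\alpha\,\nabla J(\tau^k)\cdot(\tau'-\tau^k). \tag{9}$$

*Step 2.* Let $\tau^{k+1}$ be that point $\tau'$, and put $w^k=(\tau^k-\tau^{k+1})/\lambda_k$. Increase $k$ by one and return to Step 1.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend on the control problem and on $q,\alpha,\beta,\gamma$, but not on $N$, $\sigma$, $\tau^0$, $k$ or $\epsilon$.

**Proposition 2.1.** Let Assumptions 2.1 and 2.2 hold, and let $0<\epsilon\le1$. The first $k$ with $|w^k|\le\epsilon$ satisfies $k\le CN/\epsilon^2$ and

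$$|\Theta(\tau^{k+1})|\le C\big(\epsilon+(N\epsilon^2)^{-1/3}\big). \tag{10}$$

In particular, $\epsilon=N^{-1/5}$ gives $|\Theta(\tau^{k+1})|\le CN^{-1/5}$.

For global bounds we need a further hypothesis.

**Assumption 2.3.** $J$ is convex on $U$.

This holds for modes $f_i(x)=Ax+b_i$ with convex costs, and for diagonal linear modes with the cost $\int|x|^2dt$. It also holds for positive linear systems whose matrices differ only on the diagonal, with nonnegative linear costs (Colaneri *et al.*, 2014). It does not make $J$ convex in $\tau$.

Fix an optimal $u^*\in U$ and write $\varphi^*=\varphi^{u^*}$. Under Assumption 2.3, $\varphi^*$ is continuously differentiable (Lemma 3.2). Call $t\in(0,T)$ a *transversal switch* if two modes $i,i'$ both minimize $\varphi^*_\cdot(t)$ and $\dot\varphi^*_i(t)\ne\dot\varphi^*_{i'}(t)$. The main result is the following.

**Proposition 2.2.** Let Assumptions 2.1–2.3 hold. Put $\nu=2$ if $m=2$ or if $u^*$ has finitely many transversal switches, and put $\nu=4/3$ otherwise. Then, for every $k\ge1$,

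$$0\le J(\tau^k)-J_*\le C\Big(\frac1k+\frac1{N^{\nu}}\Big). \tag{11}$$

Moreover, every accumulation point $\tau$ of $\{\tau^k\}$ satisfies $|\Theta(\tau)|\le CN^{-\nu/2}$.

The main difficulty is that the switching times could drift away from a region where they are later needed. A single step can move a switching time by a distance of order $1/N$, and the proof must control $N^2$ steps.

## 3. CONVERGENCE ANALYSIS

Put $\delta_k=J(\tau^k)-J(\tau^{k+1})$. By the definition of $\Pi$, the vector $w^k-\nabla J(\tau^k)$ lies in the normal cone to $S$ at $\tau^{k+1}$. Together with (9), this gives

$$\lambda_k|w^k|^2\le\nabla J(\tau^k)\cdot(\tau^k-\tau^{k+1})\le\delta_k/\alpha. \tag{12}$$

The first of these inequalities holds for every trial step. Since $\nabla J$ is $CN$-Lipschitz, (9) therefore holds whenever $\lambda\le c/N$. Consequently,

$$ch\le\lambda_k\le Ch,\qquad h|w^k|^2\le C\delta_k,\qquad|\tau^{k+1}-\tau^k|^2\le Ch\delta_k,\qquad\sum_k\delta_k\le C. \tag{13}$$

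Let $\varphi:[0,T]\to R^m$ be Lipschitz and let $\tau\in S$. Call $w\in R^N$ a *residual* of $(\varphi,\tau)$ if $w-(g_j(\tau_j))_{j=1}^N$ lies in the normal cone to $S$ at $\tau$. This means that $w_j=g_j(\tau_j)-\mu_j+\mu_{j+1}$ for some $\mu_1,\dots,\mu_{N+1}\ge0$ with $\mu_jd_j=0$. Define

$$\hat\varphi_i(t)=\varphi_i(t)-\int_0^t\dot\varphi_{a(r)}(r)\,dr .$$

The differences between components are unchanged, and $\hat\varphi_{\sigma(j)}$ is constant on arc $j$. Let $H_j$ be that constant minus $\mu_j$. Then

$$w_j=H_j-H_{j+1},\qquad H_j\le\hat\varphi_{\sigma(j)}\ \text{ on arc } j,\ \text{ with equality if }d_j>0. \tag{14}$$

In particular, if $\sigma(l)=i$ and $t'$ lies in arc $l$, then for every $t$,

$$H_l-\hat\varphi_i(t)\le\int_t^{t'}\big(\dot\varphi_i(r)-\dot\varphi_{a(r)}(r)\big)\,dr. \tag{15}$$

For all but finitely many $t$, let $j(t)$ be the index of the arc containing $t$, and define $\kappa(t)$ by $(\kappa(t)-1)h<t<\kappa(t)h$. Let $E(t)$ be the least number such that $[t-E(t),t+E(t)]$ contains all the arcs $j$ with $|j-j(t)|\le2q$ and all the arcs of cycle $\kappa(t)$. The first lemma shows that a long arc can form only if many switching times move.

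**Lemma 3.1.** Let $\zeta$ be aligned, let $\tau\in S$, and put $\mathcal E^2=h^2+h|\tau-\zeta|^2$. Then $\|E\|_2\le C\mathcal E$ and $\|E\|_\infty\le C\mathcal E^{2/3}$.

*Proof.* Put $e=\tau-\zeta$, with $e_0=e_{N+1}=0$. Let $d_j^*\le h$ be the arc lengths of $\zeta$, and put $s_j=e_j^2+e_je_{j-1}+e_{j-1}^2\ge(e_j-e_{j-1})^2/4$. Since $(d_j-d_j^*)s_j=e_j^3-e_{j-1}^3$, summation gives

$$\sum_jd_js_j=\sum_jd_j^*s_j\le3h|e|^2. \tag{16}$$

Partial sums give $|e_j|^3\le3h|e|^2$. Also $d_j^2\le2h^2+8s_j$, so (16) implies $\sum_jd_j^3\le C\mathcal E^2$. Finally,

$$E(t)\le\sum_{|j-j(t)|\le2q}d_j+\big(h+|e_{q(\kappa(t)-1)}|+|e_{q\kappa(t)}|\big).$$

The square of the first term has integral at most $C\sum_jd_j^3$, and the square of the second has integral at most $C\mathcal E^2$. Both terms are bounded by $C\mathcal E^{2/3}$. □

*Proof of Proposition 2.1.* By (13), every step with $|w^l|>\epsilon$ lowers $J$ by at least $ch\epsilon^2$. Hence $k\le CN/\epsilon^2$. The Cauchy–Schwarz inequality and (13) give

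$$|\tau^{k+1}-\tau^0|^2\le C(k+1)h\le C/\epsilon^2.$$

Lemma 3.1, with $\tau=\tau^{k+1}$ and $\zeta=\tau^0$, yields $\|E\|_\infty\le C(N\epsilon^2)^{-1/3}$.

The vector $w=w^k+\nabla J(\tau^{k+1})-\nabla J(\tau^k)$ is a residual of $(\varphi^{u_\tau},\tau)$, and $|w|\le(1+CN\lambda_k)\epsilon\le C\epsilon$. Given $t$ and $i$, choose $l$ in the same cycle as $j(t)$ with $\sigma(l)=i$. By (14) and (15),

$$\varphi_{a(t)}(t)-\varphi_i(t)=(H_{j(t)}-H_l)+(H_l-\hat\varphi_i(t))\le q|w|+CE(t).$$

This proves (10). □

From now on Assumption 2.3 is in force.

**Lemma 3.2.** There is a constant $M$ such that $\dot\varphi^u_i$ is $M$-Lipschitz for all $u\in U$ and all $i$. Furthermore,

$$\|\dot\varphi^u-\dot\varphi^*\|_2^2\le C\langle\varphi^u-\varphi^*,u-u^*\rangle. \tag{17}$$

*Proof.* Put $z=(x,p)$ and $\mathcal H_i(z)=L(x)+p^Tf_i(x)$. Let $X_i$ be the Hamiltonian vector field of $\mathcal H_i$, so that $\dot z=\sum_iu_iX_i(z)$ and $\varphi^u_i=\mathcal H_i(z)-\mathcal H_1(z)$. The matrix $B_{li}=\nabla\mathcal H_i\cdot X_l$ is antisymmetric and continuously differentiable in $z$.

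The cost is defined for all bounded $u$ whose components sum to one, and it is $C^2$ on finite-dimensional affine sets of such functions. Let $Q_u$ be its second derivative, a symmetric bilinear form on bounded functions whose components sum to zero. Convexity gives $Q_u\ge0$ when all the $u_i$ are bounded away from zero. By continuity along segments, $Q_u\ge0$ for every $u\in U$.

Let $y$ be smooth, compactly supported in $(0,T)$, and such that $\sum_iy_i=0$. The derivative $\xi=(\xi_x,\xi_p)$ of $z$ in the direction $\dot y$ satisfies

$$\dot\xi=A\xi+\sum_l\dot y_lX_l(z),\qquad \xi_x(0)=0,\qquad\xi_p(T)=\nabla^2\Psi(x(T))\,\xi_x(T),$$

where $A=\sum_iu_iDX_i(z)$. The function $\eta=\xi-\sum_ly_lX_l(z)$ obeys the same boundary conditions, and $|\dot\eta-A\eta|\le C|y|$. The matrix $A$ is block triangular. Gronwall's inequality, applied forward to $\eta_x$ and then backward to $\eta_p$, gives $\|\eta\|_\infty+\|\dot\eta\|_2\le C\|y\|_2$. Integrating by parts in the term containing $\eta$, we obtain

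$$Q_u(\dot y,\dot y)=\int_0^T\sum_i\dot y_i\,\nabla\mathcal H_i(z)\cdot\xi\,dt=\int_0^Ty^TB\dot y\,dt+O(\|y\|_2^2), \tag{18}$$

uniformly in $u$.

Take $y=\chi(t)(b\cos\omega t+b'\sin\omega t)$, where $\chi$ is a test function and the components of each of $b,b'\in R^m$ sum to zero. The last integral equals $\omega\int\chi^2\,b^TBb'\,dt$, while $\|y\|_2$ stays bounded. Letting $\omega\to\pm\infty$ and using $Q_u\ge0$, we find that $b^TBb'=0$ along every trajectory.

This has two consequences. First, $\dot\varphi_i^u=\sum_lu_l(B_{li}-B_{l1})=B_{1i}(z(t))$, which is uniformly Lipschitz. Second, (18) reduces to $Q_u(\dot y,\dot y)\le C\|y\|_2^2$.

Now let $\bar Q$ be the average of $Q$ over the segment from $u^*$ to $u$, and put $\psi=\varphi^u-\varphi^*$. The Cauchy–Schwarz inequality for $\bar Q$ gives

$$\langle\dot\psi,y\rangle^2=\bar Q(u-u^*,\dot y)^2\le C\langle\psi,u-u^*\rangle\,\|y\|_2^2.$$

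Since $\psi_1=0$ and $y_2,\dots,y_m$ are arbitrary test functions, (17) follows. □

Put $D_i=\varphi^*_i-\min_l\varphi^*_l\ge0$. Optimality of $u^*$ gives $D\cdot u^*=0$ almost everywhere. Hence, by convexity,

$$0\le\langle D,u\rangle=\langle\varphi^*,u-u^*\rangle\le J(u)-J_*,\qquad u\in U. \tag{19}$$

The extra hypothesis for $\nu=2$ enters only through the next lemma. Given $t$ and a mode $i$ with $D_i(t)=0$, put $G_l=\varphi^*_l-\varphi^*_i$. For $s\ge0$, let $P_\pm(s)$ denote the statement

$$\pm\dot G_l(t)\le C_0\big(\sqrt{G_l(t)}+s\big)\quad\text{for every mode }l. \tag{20}$$

**Lemma 3.3.** Suppose that $\nu=2$. There is a constant $C_0$ such that, for almost every $t$ and every $i$ with $D_i(t)=0$:

(i) at least one of $P_+(0)$ and $P_-(0)$ holds;

(ii) both $P_-(t)$ and $P_+(T-t)$ hold.

*Proof.* Consider an open interval free of transversal switches. On it, $\min_l\varphi_l^*$ is differentiable, and its derivative is that of any minimizing component. A mode that minimizes at a point close enough to $t$ also minimizes at $t$. The derivative therefore has pointwise Lipschitz constant at most $M$ everywhere, and so is $M$-Lipschitz. Thus $\dot D_l$ is $2M$-Lipschitz on the interval. Also $G_l(t)=D_l(t)$ and $\dot G_l(t)=\dot D_l(t)$ there.

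If the interval contains $[t-c_0,t]$ for some $c_0>0$, then

$$0\le D_l(t-s)\le D_l(t)-s\dot D_l(t)+Ms^2,\qquad0<s\le c_0.$$

Take $s=\min\{c_0,\sqrt{D_l(t)}\}$, or let $s\to0$ if $D_l(t)=0$. This gives $P_+(0)$, with $C_0$ depending on $c_0$. Likewise, $P_-(0)$ holds if the interval contains $[t,t+c_0]$.

Suppose there are finitely many transversal switches. Choose $c_0$ less than half the length of each interval into which they divide $(0,T)$. Then (i) holds. Moreover, $P_-(0)$ holds for $t<c_0$, while $P_-(t)$ holds for $t\ge c_0$ because $\dot G_l$ is bounded. The endpoint $T$ is treated symmetrically.

Suppose instead that $m=2$. There is only one mode $l\ne i$, so (i) follows from the sign of $\dot G_l(t)$. If $\varphi_2^*(0)=\dot\varphi^*_2(0)=0$, then $|\dot G_l(t)|\le Mt$, which gives $P_-(t)$. Otherwise $\varphi_2^*$ has no zero in some interval $(0,3c_0)$, and the preceding argument applies. Again $T$ is symmetric. □

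The next lemma is the cancellation mentioned in the introduction. The difference $H_{j'}-H_j$ is a sum of $|j'-j|$ components of $w$, yet the number of terms does not appear in the bound.

**Lemma 3.4.** Let $u\in U$, and let $w$ be a residual of $(\varphi^u,\tau)$. Let $d_j>0$, and let $j'\neq j$ be any other index. Let $I$ be the union of the arcs from $j$ to $j'$ inclusive, and put $W=\max\{|w_l|:\min(j,j')\le l<\max(j,j')\}$. Then

$$H_{j'}-H_j\le C(W+|I|^2).$$

*Proof.* Write $\varphi=\varphi^u$. Suppose first that all the arcs strictly between $j$ and $j'$ have zero length, so that the arcs from $j$ to $j'$ share a point $t'$. Any $2q$ consecutive indices contain a whole cycle. Hence some index $l$ from $j$ to $j'$ satisfies $\sigma(l)=\sigma(j)$ and $|l-j'|\le2q$. By (14),

$$H_{j'}\le H_l+2qW\le\hat\varphi_{\sigma(j)}(t')+2qW=H_j+2qW. \tag{21}$$

In general, if $d_{j'}=0$, apply (21) to $j'$ and the nearest arc of positive length in the direction of $j$. It therefore suffices to treat the case $d_{j'}>0$. For this we bound the oscillation on $I$ of the step function $H(t)=\hat\varphi_{a(t)}(t)$. By (21), used in both directions, each jump of $H$ has size at most $2qW$. At a change from mode $i$ to mode $i'$, that size is $|\varphi_i-\varphi_{i'}|$.

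Let $\ell_i$ be the tangent line to $\varphi_i$ at an endpoint of $I$. On $I$ we have $|\varphi_i-\ell_i|\le M|I|^2/2$ and $|\dot\varphi_i-\dot\ell_i|\le M|I|$. Put $\theta=2qW+M|I|^2$. At each time $t$, form a graph on the modes by joining $i$ and $i'$ if $|\ell_i(t)-\ell_{i'}(t)|\le\theta$. Every change of active mode inside $I$ follows an edge of this graph. Each edge is present on an interval of times, so $I$ splits into at most $m^2$ open pieces, and their endpoints, with the graph constant on each piece.

On one such piece $I'$, all the active modes belong to a single connected component. Fix a mode $i$ in it. For every mode $l$ active in $I'$, we have $|\ell_l-\ell_i|\le m\theta$ throughout $I'$. Since $\ell_l-\ell_i$ is affine, also $|\dot\ell_l-\dot\ell_i|\le2m\theta/|I'|$. Hence on $I'$,

$$|H-\hat\varphi_i|\le(m+1)\theta,\qquad\Big|\frac{d\hat\varphi_i}{dt}\Big|=|\dot\varphi_i-\dot\varphi_{a(t)}|\le\frac{2m\theta}{|I'|}+2M|I|.$$

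The oscillation of $H$ on $I'$ is thus at most $(4m+4)\theta$. Adding the pieces and the jumps between them gives at most $m^2(4m+5)\theta$. □

We next construct a reference point $\zeta$, used only in the analysis. In each cycle $\kappa$, designate one index $j(\kappa,i)$ carrying mode $i$, and give that arc the length

$$d^*_{j(\kappa,i)}=\int_{(\kappa-1)h}^{\kappa h}u_i^*\,dt .$$

Give the remaining arcs length zero. The resulting point $\zeta\in S$ is aligned. The following inequality substitutes for convexity in $\tau$.

**Lemma 3.5.** Let $K\ge2$, $u\in U$ and $\tau\in S$. Put $\varphi=\varphi^u$ and $\psi=\varphi-\varphi^*$, and let $w$ be a residual of $(\varphi,\tau)$. Define $\mathcal E$ as in Lemma 3.1, and put $\Lambda^2=\|\dot\psi\|_2^2+\langle D,u_\tau\rangle$. Then

$$w\cdot(\tau-\zeta)\ge\langle\varphi,u_\tau-u^*\rangle-C(\mathcal R\Lambda+\mathcal R^2) \tag{22}$$

with $\mathcal R=\mathcal E^{2/3}$. If $\nu=2$, then (22) also holds with $\mathcal R=\mathcal E+(|w|\mathcal E)^{2/5}$.

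*Proof.* Summation by parts and (14) give

$$w\cdot(\tau-\zeta)=\sum_jH_j(d_j-d_j^*),\qquad\sum_jH_jd_j=\langle\hat\varphi,u_\tau\rangle.$$

Since $\langle\varphi,u_\tau-u^*\rangle=\langle\hat\varphi,u_\tau-u^*\rangle$, it follows that

$$\langle\varphi,u_\tau-u^*\rangle-w\cdot(\tau-\zeta)=\int_0^T\sum_iu_i^*(t)Z_i(t)\,dt,\qquad Z_i(t):=H_{j(\kappa(t),i)}-\hat\varphi_i(t). \tag{23}$$

Only pairs $(t,i)$ with $D_i(t)=0$ contribute, and for almost all of these $\dot D_i(t)=0$. Fix $\rho>0$ and split the integral according to the size of $E(t)$. All the integrals below are restricted to $[0,T]$.

*The set where $E(t)\le\rho$.* By (15),

$$Z_i(t)\le\int_{t-\rho}^{t+\rho}\big(|\dot D_i(r)|+|\dot D_{a(r)}(r)|+2|\dot\psi(r)|\big)\,dr. \tag{24}$$

Each $D_l$ is Lipschitz, and $D_l(t)+Mt^2$ is convex, being a maximum of convex functions. Hence the measure $\mathfrak m=\sum_l|\ddot D_l|$ on $(0,T)$ has mass at most $C$. In (24) we have $|\dot D_i(r)|\le\mathfrak m([t-\rho,t+\rho])$, so the first term contributes at most $C\rho^2$ to (23). The third term contributes at most $C\rho\Lambda$.

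For the second term, let $s>0$. For almost every $r\in(s,T-s)$, the inequalities $D_l(r\pm s)\ge0$ imply

$$s|\dot D_l(r)|\le D_l(r)+s\,\mathfrak m([r-s,r+s]).$$

Take $l=a(r)$ and integrate, using the boundedness of $\dot D$ within distance $s$ of $0$ and $T$. This gives $s\int|\dot D_{a(r)}(r)|\,dr\le\Lambda^2+Cs^2$. Optimizing in $s$, we get $\int|\dot D_{a(r)}(r)|\,dr\le C\Lambda$.

The set $\{E\le\rho\}$ therefore contributes at most $C(\rho\Lambda+\rho^2)$. Taking $\rho=\|E\|_\infty$ and using Lemma 3.1 proves the first assertion.

*The set where $E(t)>\rho$, for $\nu=2$.* Write $E=E(t)$ and $W(t)=\max\{|w_j|:|\tau_j-t|\le E\}$. For any index $j'$ with $|j'-j(t)|\le2q$, Lemma 3.4 and (14) give

$$Z_i(t)\le C\big(W(t)+E^2\big)+H_{j'}-\hat\varphi_i(t). \tag{25}$$

We choose $j'$ with $\sigma(j')=i$ in a cycle adjacent to that of $j(t)$, in such a way that either $j'<j(t)$ and $P_+(E)$ holds, or $j'>j(t)$ and $P_-(E)$ holds. If $j(t)$ is in an interior cycle, Lemma 3.3(i) makes this possible. If it is in the first cycle then $t\le E$, and if it is in the last then $T-t\le E$, so Lemma 3.3(ii) applies.

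The two cases are symmetric, so suppose $j'<j(t)$. Let $t'\in[t-E,t]$ lie in arc $j'$. By (15),

$$H_{j'}-\hat\varphi_i(t)\le\int_{t'}^t\big(\dot G_{a(r)}(r)+2|\dot\psi(r)|\big)\,dr.$$

For $r\in[t',t]$ and any mode $l$, Taylor's formula, $P_+(E)$ and $G_l\le D_l$ give

$$G_l(t)\le D_l(r)+C_0\big(\sqrt{G_l(t)}+E\big)E+ME^2.$$

Hence $\sqrt{G_l(t)}\le C(\sqrt{D_l(r)}+E)$. Using $P_+(E)$ again,

$$\dot G_l(r)\le\dot G_l(t)+2ME\le C\big(\sqrt{D_l(r)}+E\big).$$

Put $F(r)=\sqrt{D_{a(r)}(r)}+|\dot\psi(r)|$, extended by zero outside $[0,T]$, so that $\|F\|_2\le2\Lambda$. Let $F^*$ be its Hardy–Littlewood maximal function, which satisfies $\|F^*\|_2\le C\|F\|_2$. Then (25) becomes

$$Z_i(t)\le C\big(W(t)+E(t)^2+E(t)F^*(t)\big). \tag{26}$$

By Lemma 3.1, the last two terms have integral at most $C(\mathcal E^2+\mathcal E\Lambda)$. For the first term,

$$\int_{\{E>\rho\}}\frac{W^2}{E^2}\,dt\le\sum_jw_j^2\int\frac{dt}{\max\{\rho,|t-\tau_j|\}^2}\le\frac{4|w|^2}{\rho}.$$

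The Cauchy–Schwarz inequality now gives $\int_{\{E>\rho\}}W\,dt\le C|w|\mathcal E/\sqrt\rho$.

Altogether, (23) is at most

$$C\big((\rho+\mathcal E)\Lambda+\rho^2+\mathcal E^2+|w|\mathcal E/\sqrt\rho\big).$$

Choose $\rho=(|w|\mathcal E)^{2/5}$, or let $\rho\to0$ if $w=0$. □

*Proof of Proposition 2.2.* Since $J$ and $\Theta$ are bounded, we may assume that $N$ is large. Write $u^k=u_{\tau^k}$, and put

$$\Delta_k=J(\tau^k)-J_*,\qquad e^k=\tau^k-\zeta,\qquad z_k=1+|e^k|^2/h.$$

Both $\tau^0$ and $\zeta$ are aligned, so $|e^0_j|\le h$ and $z_0\le C$.

Fix $k$, and let $\varphi=\varphi^{u^k}$ and $\Gamma=\langle\varphi,u^k-u^*\rangle$. Convexity gives $\Gamma\ge\Delta_k\ge\Delta_{k+1}$. The vector with components

$$w_j=w_j^k+g_j(\tau_j^{k+1})-g_j(\tau_j^k)$$

is a residual of $(\varphi,\tau^{k+1})$, and $|w-w^k|\le Ch|w^k|$. Apply Lemma 3.5 with $u=u^k$ and $\tau=\tau^{k+1}$, so that $\mathcal E^2=h^2z_{k+1}\le C$. Use the second form of $\mathcal R$ if $\nu=2$, and the first otherwise.

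Three estimates connect the lemma to the iteration. By (17) and (19),

$$\Lambda^2\le C\Gamma+\Delta_{k+1}\le C\Gamma.$$

By (6), (12) and (13),

$$\langle\varphi,u^k-u^{k+1}\rangle\le\nabla J(\tau^k)\cdot(\tau^k-\tau^{k+1})+C|\tau^k-\tau^{k+1}|^2\le C\delta_k.$$

By (13),

$$|(w-w^k)\cdot e^{k+1}|\le Ch\big(|w^k|^2+|e^{k+1}|^2\big)\le C(\delta_k+\mathcal R^2).$$

Inserting these in (22), we obtain

$$w^k\cdot e^{k+1}\ge\Gamma-C\big(\mathcal R\sqrt\Gamma+\mathcal R^2+\delta_k\big)\ge\tfrac12\Delta_k-C(\delta_k+\mathcal R^2).$$

Since $|e^{k+1}|^2-|e^k|^2\le-2\lambda_k\,w^k\cdot e^{k+1}$ and $ch\le\lambda_k\le Ch$, there are constants $c_1,C_1>0$ such that

$$z_{k+1}-z_k\le-c_1\Delta_k+C_1\delta_k+C_1\mathcal R^2. \tag{27}$$

If $\nu=2$, then (13) gives $\mathcal R^2\le Ch^2z_{k+1}+C(h\delta_kz_{k+1})^{2/5}$. Write the last product as

$$\big((k+1)\delta_k\big)^{2/5}\Big(\frac{hz_{k+1}}{k+1}\Big)^{2/5},$$

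and apply Young's inequality with exponents $5/2$ and $5/3$. Since $z_{k+1}\ge1$, we obtain

$$C_1\mathcal R^2\le c_1(k+1)\delta_k+b_kz_{k+1},\qquad b_k=C\Big(h^2+\Big(\frac h{k+1}\Big)^{2/3}\Big). \tag{28}$$

If $\nu=4/3$, then $\mathcal R^2\le h^{4/3}z_{k+1}$, and the inequality in (28) holds with $b_k=C_1h^{4/3}$. In both cases $b_k\le1/2$ for large $N$, and

$$\sum_{0\le k<N^\nu}b_k\le C. \tag{29}$$

Put $V_k=z_k+c_1k\Delta_k+C_1\Delta_k$. We have $\delta_k=\Delta_k-\Delta_{k+1}$ and

$$(k+1)\Delta_{k+1}-k\Delta_k=\Delta_k-(k+1)\delta_k.$$

Hence (27) and (28) give $V_{k+1}-V_k\le b_kV_{k+1}$, and so $V_{k+1}\le\exp(2b_k)V_k$. By (29), $V_k\le C$ for $k\le N^\nu$. In that range $\Delta_k\le C/k$. Since $\Delta_k$ is nonincreasing, (11) follows for all $k$.

Finally, let $\tau$ be an accumulation point. By (13), $w^k\to0$, so $0$ is a residual of $(\varphi^{u_\tau},\tau)$. All the $H_j$ then equal one number $H$, and $\Theta(\tau)=\min_{i,t}\hat\varphi_i(t)-H$. By Lipschitz continuity, some mode $i$ satisfies $\hat\varphi_i-H\le\Theta/2$ on an interval of length $s=c|\Theta|$. Use mode $i$ throughout that interval. Then (5) gives $J_*\le J(\tau)-s|\Theta|/2+Cs^2$. For $c$ small enough, this yields $\Theta^2\le C(J(\tau)-J_*)\le CN^{-\nu}$. □

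The proof also gives $|\tau^k-\tau^0|^2\le C/N$ for $k\le N^\nu$. Thus, in root mean square, the switching times stay within $O(1/N)$ of their initial positions until the stated accuracy is reached.

## 4. EXAMPLE

Take $T=1$ and the three modes $\dot x=A_ix$ of (Axelsson *et al.*, 2005),

$$A_1=\mathrm{diag}(-1.2,\,0.5,\,0.5),\quad A_2=\mathrm{diag}(0.5,\,-1.1,\,0.5),\quad A_3=\mathrm{diag}(0.5,\,0.5,\,-1).$$

We choose $L=|x|^2/2$, $\Psi=0$, $x_0=(1,1,3)^T$, and let $\sigma$ repeat $1,2,3$. With $y_i(t)=\int_0^tu_i\,dr$ and $b=(1.7,1.6,1.5)$,

$$J(u)=\frac12\sum_ix_i(0)^2\int_0^1e^{\,t-2b_iy_i(t)}\,dt. \tag{30}$$

This is convex in $u$ and strongly convex in $y$ on the feasible set. Therefore

$$J(u)-J_*\ge c\|y-y^*\|_2^2. \tag{31}$$

Put $Y_i=b_ix_i^2$. Up to a function common to all the modes, $\varphi_i(t)=-\int_t^1Y_i\,dr$.

*The optimal control.* At each time, use only the modes with the largest $Y_i$, with weights proportional to $1/b_i$. Since $\dot Y_i=(1-2b_iu_i)Y_i$, a mode that attains the maximum continues to do so. The modes in use therefore minimize $\varphi_i(t)$, and this control is optimal by convexity. Every minimizing mode at $t<1$ has $Y_i(t)=\max_lY_l(t)$, so there are no transversal switches. Proposition 2.2 applies with $\nu=2$.

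*The order $N^{-2}$ is best possible.* The functions $Y_1$ and $Y_3$ meet at $t=\frac13\ln(13.5/1.7)<1$. Hence $u_3^*$ equals a constant in $(0,1)$ on some interval $I$. Consider any schedule with at most $N$ switches, in any order. On $I$, the function $y_3-y_3^*$ has at most $N+1$ linear pieces, with slopes bounded away from zero. A piece of length $s$ contributes at least $cs^3$ to $\|y-y^*\|_2^2$. By (31) and Jensen's inequality,

$$J-J_*\ge\frac{c\,|I|^3}{(N+1)^2}.$$

After $N^2$ iterations, the error of Algorithm 2.1 is thus within a constant factor of the smallest error attainable by any modal sequence with $N$ switches.

*The starting point matters.* At $\tau=0$, mode 3 is active throughout. Then $Y_1=1.7e^t$, $Y_2=1.6e^t$ and $Y_3=13.5e^{-2t}$, so

$$\int_0^1Y_3\,dt>5>\int_0^1Y_1\,dt>\int_0^1Y_2\,dt.$$

Mode 3 therefore minimizes $\varphi_i$ on some interval $[0,t_0]$, where $t_0>0$ does not depend on $N$. By convexity on $U$, $J(\tau)\ge J(0)$ whenever $\tau_N\le t_0$. Thus $\tau=0$ is a local minimum for every number of cycles. By (31), its error is a positive constant.

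## 5. CONCLUSIONS

Started from many cycles of equal length, gradient projection on the switching times makes the mode-insertion optimality function small without inserting any mode. When the relaxed cost is convex, it also solves the scheduling problem globally, up to an explicit error. That error has the best possible order, $N^{-2}$, for two modes, and for any number of modes when the optimum has finitely many transversal switches. For three or more modes with infinitely many transversal switches, only $N^{-4/3}$ has been proved. Neither that exponent nor the exponent $1/5$ in Proposition 2.1 is claimed to be sharp.

## REFERENCES

Abbasi-Esfeden, R., W. Van Roy and J. Swevers (2025). Iterative Switching Time Optimization for Mixed-Integer Optimal Control Problems. arXiv:2512.07213.

Axelsson, H., Y. Wardi and M. Egerstedt (2005). Transition-Time Optimization for Switched Systems. In: *Proceedings of the 16th IFAC World Congress*, Prague.

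Axelsson, H., Y. Wardi, M. Egerstedt and E.I. Verriest (2008). Gradient Descent Approach to Optimal Mode Scheduling in Hybrid Dynamical Systems. *Journal of Optimization Theory and Applications*, Vol. 136, pp. 167-186.

Beck, A. and M. Teboulle (2009). A Fast Iterative Shrinkage-Thresholding Algorithm for Linear Inverse Problems. *SIAM Journal on Imaging Sciences*, Vol. 2, pp. 183-202.

Bengea, S.C. and R.A. DeCarlo (2005). Optimal Control of Switching Systems. *Automatica*, Vol. 41, pp. 11-27.

Bertsekas, D.P. (1976). On the Goldstein-Levitin-Polyak Gradient Projection Method. *IEEE Transactions on Automatic Control*, Vol. 21, pp. 174-184.

Caldwell, T.M. and T.D. Murphey (2016). Projection-Based Iterative Mode Scheduling for Switched Systems. *Nonlinear Analysis: Hybrid Systems*, Vol. 21, pp. 59-83.

Chizat, L. and F. Bach (2018). On the Global Convergence of Gradient Descent for Over-Parameterized Models Using Optimal Transport. In: *Advances in Neural Information Processing Systems*, Vol. 31.

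Chizat, L., E. Oyallon and F. Bach (2019). On Lazy Training in Differentiable Programming. In: *Advances in Neural Information Processing Systems*, Vol. 32.

Colaneri, P., R.H. Middleton, Z. Chen, D. Caporale and F. Blanchini (2014). Convexity of the Cost Functional in an Optimal Control Problem for a Class of Positive Switched Systems. *Automatica*, Vol. 50, pp. 1227-1234.

Egerstedt, M., Y. Wardi and H. Axelsson (2006). Transition-Time Optimization for Switched-Mode Dynamical Systems. *IEEE Transactions on Automatic Control*, Vol. 51, pp. 110-115.

Gerdts, M. (2006). A Variable Time Transformation Method for Mixed-Integer Optimal Control Problems. *Optimal Control Applications and Methods*, Vol. 27, pp. 169-182.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, Vol. 13, pp. 203-210.

Goh, B.S. (1966). Necessary Conditions for Singular Extremals Involving Multiple Control Variables. *SIAM Journal on Control*, Vol. 4, pp. 716-731.

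Krastanov, M.I. and V.M. Veliov (2010). High-Order Approximations to Nonholonomic Affine Control Systems. In: *Large-Scale Scientific Computing*, Springer, Berlin.

Lee, H.W.J., K.L. Teo, V. Rehbock and L.S. Jennings (1999). Control Parametrization Enhancing Technique for Optimal Discrete-Valued Control Problems. *Automatica*, Vol. 35, pp. 1401-1407.

Sager, S., H.G. Bock and M. Diehl (2012). The Integer Approximation Error in Mixed-Integer Optimal Control. *Mathematical Programming*, Vol. 133, pp. 1-23.

Vasudevan, R., H. Gonzalez, R. Bajcsy and S.S. Sastry (2013). Consistent Approximations for the Optimal Control of Constrained Switched Systems, Parts 1 and 2. *SIAM Journal on Control and Optimization*, Vol. 51.

Veliov, V.M. (1997). On the Time-Discretization of Control Systems. *SIAM Journal on Control and Optimization*, Vol. 35, pp. 1470-1486.

Wardi, Y., M. Egerstedt and M. Hale (2015). Switched-Mode Systems: Gradient-Descent Algorithms with Armijo Step Sizes. *Discrete Event Dynamic Systems*, Vol. 25, pp. 571-599.
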